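# THE DENSEST HEMISPHERE PROBLEM AND VERTEX COVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given n points on the unit sphere of d-dimensional space, one seeks a hemisphere holding as many of them as possible. We give short proofs of the two results of Johnson and Preparata on this problem:

(i) when d is part of the input, the feasibility questions for closed and for open hemispheres are NP-complete, even if the points are specified by vectors on distinct rays with coordinates in {−1, 0, 1, 4};

(ii) for d ≥ 2, a densest closed or open hemisphere can be found in O(n^{d−1} log n) unit-cost operations.

The main contribution is the proof of (i). One reduction from VERTEX COVER handles both kinds of hemisphere, using vectors with at most three nonzero coordinates.

## 1. Introduction

Let finitely many points be given on a sphere centered at the origin of ℝ^d. Which hemisphere contains the most? If each point is specified by a rational vector on its ray, the input is a set K ⊂ ℚ^d of n vectors, and the question has two forms.

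CLOSED HEMISPHERE: Maximize |{P ∈ K : P·x ≥ 0}| over all nonzero x ∈ ℝ^d.

OPEN HEMISPHERE: Maximize |{P ∈ K : P·x > 0}| over all x ∈ ℝ^d.

The main theorem of Johnson and Preparata [1] is that both problems, posed as feasibility questions, are NP-complete, even for vectors on distinct rays with coordinates in {−4, −2, −1, 0, 1, 4}. Their reduction starts from MAXIMUM 2-SATISFIABILITY. It uses hypercubes in auxiliary dimensions to give three families of vectors very different weights, and it is verified in seven claims.

Parts of this theorem can be reached more quickly. For the open problem alone there is a folklore proof: represent each arc (i, j) of a digraph by e_j − e_i, and a densest open hemisphere gives a largest acyclic subgraph. This fails for the closed problem, since x = (1, …, 1) satisfies every weak inequality. For the closed problem alone, one can pass to K ∪ −K and invoke Khachiyan's theorem [2] that it is NP-hard to detect d linearly dependent vectors in a given set. That route rests on a determinant construction with large coordinates, and the open problem is trivial on its instances.

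There is also much work on feasible subsystems of linear inequalities. Amaldi and Kann [3] prove hardness for homogeneous systems with coefficients in {−1, 0, 1}; as we recall their treatment, it starts from exact covers and excludes degenerate solutions by a convention stronger than x ≠ 0. Giannopoulos, Knauer and Rote [4] give a short reduction from CLIQUE, but to inhomogeneous systems with unbounded coefficients. Ben-David, Eiron and Simon [5] show that the open problem is hard to approximate.

Closest to our proof is the encoding of covering problems by inequalities used by Höffgen, Simon and Van Horn [6] and by Amaldi and Kann [7]. The sets A and B below are that encoding, made homogeneous by an extra coordinate x₀. The difficulty in the closed problem is to force x₀ > 0 without repeating vectors or using large numbers. The plan of adding vectors for this purpose is already in [1]. What we add is a very simple choice of them, the set C below. It charges m − 1 violations to every nonzero x with x₀ ≤ 0, and this is enough because any m − 1 vertices of an m-vertex graph form a cover. No weights or auxiliary hypercubes are needed.

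Section 2 proves the main theorem with all its restrictions. Sections 3 and 4, which are independent of Section 2, recover the complementary algorithmic bound of [1].

## 2. NP-completeness of the two problems

The feasibility questions are the following.

HEMISPHERE: Given a finite set K ⊂ ℚ^d and a positive integer M, is there a nonzero x ∈ ℝ^d with P·x ≥ 0 (closed version), or with P·x > 0 (open version), for at least M vectors P ∈ K?

**Theorem.** *With d part of the input, both versions of HEMISPHERE are NP-complete. They remain so when K ⊂ {−1, 0, 1, 4}^d and the members of K are nonzero and lie on distinct rays from the origin.*

For membership in NP, we use the standard fact that a solvable rational system of weak linear inequalities has a rational solution of polynomial length [8, Chapter 10]. Let S be the set of vectors counted by some solution. In the open version, a positive multiple of that solution satisfies P·x ≥ 1 for P ∈ S. In the closed version, a positive multiple satisfies P·x ≥ 0 for P ∈ S, together with one inequality x_i ≥ 1 or −x_i ≥ 1. In either case a short solution of this system is a certificate.

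For hardness we start from the following NP-complete problem [9].

VERTEX COVER

*Given:* a simple graph G on the vertices 1, …, m, and an integer N with 0 ≤ N < m − 1.

*Question:* is there a set of at most N vertices that meets every edge?

The condition N < m − 1 loses nothing, since for larger N the answer is always yes.

Let d = m + 1, write x = (x₀, x₁, …, x_m), and let e₀, e₁, …, e_m be the corresponding unit vectors. Put

$$
\begin{aligned}
A&=\{-e_i : 1\le i\le m\},\\
B&=\{e_i+e_j-e_0 : ij \text{ is an edge of } G\},\\
C&=\{4e_0\pm e_i\pm e_j : 1\le i<j\le m\},
\end{aligned}
$$

with all four choices of signs in C. The instance is K = A ∪ B ∪ C and M = |K| − N. It can be written down in polynomial time.

First let X be a vertex cover with |X| ≤ N. Set

$$
x_0=3,\qquad x_i=5\ \text{ for } i\in X,\qquad x_i=-1\ \text{ for the other vertices.}
$$

Then P·x ≥ 5 − 1 − 3 > 0 on B, and P·x ≥ 12 − 5 − 5 > 0 on C. On A the product is positive except at the vectors −e_i with i ∈ X. So x solves the open version, and hence also the closed one.

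Conversely, let x ≠ 0 solve either version. Say that P is *missed* if P·x < 0. At most N members of K are missed.

**Claim 1.** x₀ > 0.

Suppose x₀ ≤ 0. Since x ≠ 0, some vertex i has |x_i| > 4x₀. For each of the m − 1 other vertices j, one of the four vectors 4e₀ ± e_i ± e_j has product

$$
4x_0-|x_i|-|x_j|<0
$$

with x. Thus at least m − 1 > N vectors are missed, a contradiction. □

**Claim 2.** G has a vertex cover of size at most N.

Select the vertex i for each missed vector −e_i of A, and one of i, j for each missed vector e_i + e_j − e₀ of B. At most N vertices are selected. For every edge ij,

$$
(-e_i)+(-e_j)+(e_i+e_j-e_0)=-e_0 .
$$

By Claim 1 the right side has negative product with x. So one of the three vectors on the left is missed, and i or j is selected. □

Each version therefore has the same answer as the VERTEX COVER instance. The coordinates of K lie in {−1, 0, 1, 4}. Finally, every P ∈ K has max(|P₁|, …, |P_m|) = 1, so no member is zero and no two share a ray. This proves the theorem. □

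## 3. A recursion for densest hemispheres

As in [1], we lower the dimension by restricting x to a hyperplane. For the open problem we use a form of the projection formula for halfspace depth of Dyckerhoff and Mozharovskyi [10], which makes the auxiliary "mixed" problem of [1] unnecessary.

From now on K is a list of n ≥ 2 vectors, in which repetitions and zero vectors are allowed. Let cl(K) and op(K) be the closed and open optima. If all members of K are zero, every nonzero x is optimal.

For a nonzero u ∈ K, let r(u) be the number of members of K that are positive multiples of u. Let K/u be the instance in which x is restricted to the hyperplane u^⊥. To write it in dimension d − 1, choose i with u_i ≠ 0, replace each P by P − (P_i/u_i)u, and delete coordinate i from these vectors and from x. This identifies u^⊥ with ℝ^{d−1}, preserves the products P·x, and takes O(nd) operations.

**Lemma 3.1.** *If d ≥ 2 and K has a nonzero member, then*

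$$
\mathrm{cl}(K)=\max_u\ \mathrm{cl}(K/u),\qquad
\mathrm{op}(K)=\max_u\ \bigl(\mathrm{op}(K/u)+r(u)\bigr),
$$

*where u ranges over the nonzero members of K.*

*Proof:* Clearly cl(K) ≥ cl(K/u). For the reverse inequality, rotate an optimal x along a half circle toward −x. Stop at the first moment, possibly the initial one, at which it is orthogonal to a nonzero u ∈ K. Such a moment exists by continuity, and no nonnegative product has become negative by then.

For the open problem, let y ∈ u^⊥ be optimal for K/u. Choose λ > 0 larger than every ratio |P·u|/(P·y) with P ∈ K and P·y > 0. Then λy + u counts all the vectors counted by y, and also the r(u) positive multiples of u. Hence op(K) ≥ op(K/u) + r(u).

Conversely, let x be optimal for K, and let S be the nonempty list of vectors it counts. Positive rescaling of members of K changes no count, so assume P·x = 1 on S. Take a longest u ∈ S and put y = |u|²x − u. Then u·y = 0, and for P ∈ S,

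$$
P\cdot y=|u|^2-P\cdot u\ \ge\ \tfrac12|u-P|^2 .
$$

So y counts every member of S except the copies of u, and op(K) = |S| ≤ op(K/u) + r(u). □

The proof also converts an optimal solution of the best subproblem into one for K in O(nd) operations. The cost of either problem therefore satisfies

$$
T(n,d)\le n\bigl(T(n,d-1)+O(nd)\bigr).
$$

## 4. The two-dimensional case

We stop the recursion at d = 2 and use the angular sweep of [1]. Each nonzero P ∈ K is perpendicular to two rays. Sort these rays around the origin, comparing them by quadrant and by the sign of a 2 × 2 determinant.

The count is constant on each ray and on each open sector between consecutive distinct rays. Compute it on one ray, then go once around the origin, updating it on reaching and on leaving each ray. A vector P needs attention only at its own two rays, so the sweep takes O(n) operations. If the best count occurs in a sector, return the sum of vectors on its two bounding rays, or its inward normal if it is a half-plane. Thus T(n, 2) = O(n log n).

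Dividing the recurrence by n^{d−1} and summing gives

$$
\frac{T(n,d)}{n^{d-1}}\le O(\log n)+\sum_{j=3}^{d}O(j\,n^{3-j})=O(\log n).
$$

Both problems can therefore be solved in O(n^{d−1} log n) unit-cost operations for n, d ≥ 2, with a constant independent of d. For fixed d the recursion has bounded depth, so the number of bit operations is polynomial as well.

## 5. Concluding remarks

The reduction preserves the optimum exactly. Let τ be the size of a smallest vertex cover of G. By the arguments for Claims 1 and 2, a nonzero x misses at least m − 1 ≥ τ vectors if x₀ ≤ 0, and at least τ vectors if x₀ > 0. Together with the solution built from a cover, this gives

$$
\mathrm{cl}(K)=\mathrm{op}(K)=|K|-\tau .
$$

The points can also be placed on the unit sphere itself, with rational coordinates. Keep A, and replace the vectors of B and C by the unit vectors

$$
(2e_i+2e_j-e_0)/3\qquad\text{and}\qquad(7e_0\pm4e_i\pm4e_j)/9 .
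$$

Given a cover, take x₀ = 5, with x_i = 4 on the cover and x_i = −1 elsewhere. The products on B and C are then at least 1/3. Claim 1 uses 7x₀ − 4|x_i| − 4|x_j| < 0, and in Claim 2 the three vectors sum to −e₀ with coefficients 2, 2, 3. So both versions are NP-complete even for points of the unit sphere whose coordinates are integer multiples of 1/9.
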